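# Node-Weighted Laplacian Dynamics on Arbitrary Graphs: Controllability Analysis through Modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Laplacian network on a connected cograph is known to be controllable exactly when every pair of siblings contains a control node. We ask what this rule becomes on other graphs when each node carries a positive weight that scales its influence on its neighbors. Each input enters at one node. For every directed graph with fixed nonnegative edge weights, we show that the network is controllable for almost all node weights if and only if the control nodes include every source and meet every module of size at least two. We also determine the generic controllable subspace. For rational data, we find suitable weights and a cheapest such control set in polynomial time. Next, we characterize by six forbidden subgraphs the simple graphs for which the rule holds for *all* positive weights on every connected induced subgraph. This class strictly contains the cographs. Finally, we show that deciding controllability for all positive weights is coNP-hard, even on bipartite graphs.

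## I. Introduction

Large networks are usually steered through a few of their nodes, and the first question about such a choice is whether it makes the network controllable. For a general linear system, finding the fewest control nodes is NP-hard [1]. This has motivated a search for conditions that can be read from the graph, especially for the Laplacian dynamics that underlies consensus protocols.

The results relevant here fall into two groups. In the first, all weights are fixed. Symmetries and almost equitable partitions then give necessary conditions and upper bounds on the controllable subspace [2]–[4]. Exact conditions are known for special topologies, such as paths and cycles [5], threshold graphs [6], and cographs [7]. In the second group, which follows Lin [8], the weights are free. If each edge has its own weight, reachability from the control nodes suffices for almost all weights [9], [10]. The same conclusion is reached in [11] for an undirected Laplacian multiplied on the right by a free diagonal matrix. In these models, the finer structure of the graph plays no role.

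Our starting point is the theorem of Mousavi, Haeri, and Mesbahi [7]: a connected cograph with $n\ge2$ nodes is controllable if and only if at most one node of each sibling class is uncontrolled. With $p$ classes, $n-p$ control nodes are therefore needed. Their proof compares the sizes of nested subgraphs, which suggests that it should survive when each node is counted with a positive weight. This leads to our question: *once the nodes are weighted, is the sibling rule a special case of a rule for all graphs, and on which graphs do the values of the weights not matter?*

The node-weighted Laplacian appears in [12]. It describes the mean dynamics of broadcast gossip [13] when each node transmits at its own rate. It also describes the averages of groups of different sizes when any two groups are either fully connected or not connected at all.

Existing structural tests do not answer the question. The criteria of [14], [15], on which [10] relies, require each parameter to multiply a matrix of rank one. A node weight multiplies a matrix whose rank is the number of out-neighbors of the node. The theory in [16] allows higher rank, but its conditions are algebraic. For controllability under all weights, zero forcing gives an exact test when the matrix entries vary independently [17], and sufficient graph conditions are known when some entries are tied together [18].

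Our first and main contribution is to determine the controllable subspace, for almost all node weights, on every directed graph with fixed nonnegative edge weights (Theorem 7). Apart from unreachable nodes, the only obstructions are *modules* without control nodes. A module is a set whose members all receive the same signals from outside, and a sibling pair is a module of size two. The proof adds a large-gain argument to the partition refinement used in modular decomposition [19], [20].

Our second contribution is to solve the resulting selection problem in polynomial time (Theorem 9). On a connected simple graph, $n-p$ becomes $n-p+q$, where $q$ is the number of prime modules. Finally, we find the largest class of simple graphs, closed under induced subgraphs, whose connected members obey the rule for all weights (Theorem 11). This extends [7] even for unit weights. On general graphs, deciding controllability for all weights is coNP-hard (Theorem 14).

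## II. Preliminaries

*Notation:* The vector $e_j$ is the $j$th unit vector, and $\mathbf 1$ is an all-ones vector. For a square matrix $N$, the principal submatrix on an index set $X$ is $N_X$. The Krylov space $\operatorname{span}\{b,Nb,N^2b,\dots\}$ is denoted by $\mathcal K(N,b)$ and its dimension by $\kappa(N,b)$. The first $\kappa(N,b)$ vectors of this sequence are linearly independent. "Almost all" means all points outside the zero set of a nonzero polynomial.

*Graph:* A graph $G$ on $V=\{1,\dots,n\}$ is given by numbers $a_{ij}\ge0$ with $a_{ii}=0$. There is an edge from $j$ to $i$ when $a_{ij}>0$. A *source* is a node with no incoming edge. The graph is *simple* if $a_{ij}=a_{ji}\in\{0,1\}$. In that case, $N(i)$ is the set of neighbors of $i$, and $\bar G$ is the complement of $G$.

### A. Modules

A node $j$ *splits* a set $X\subseteq V$ if $j\notin X$ and $i\mapsto a_{ij}$ is not constant on $X$. A *module* is a nonempty set that no node splits. In particular, $V$ and all singletons are modules. For simple graphs this is the usual notion [19]. For directed graphs, it constrains only the incoming edges.

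Two nodes are *siblings* if they form a module. A *minimal module* is an inclusion-minimal module among those of size at least two. A minimal module of size at least three is called *prime*.

**Lemma 1.** *(a) If two modules intersect, their intersection and their union are modules. (b) In a simple graph, two distinct siblings of the same node are siblings.*

*Proof:* (a) A node outside $M\cap M'$ is outside one of the two modules, so it does not split $M\cap M'$. If $j\notin M\cup M'$, then $a_{ij}$ is constant on $M$ and on $M'$, and the constants agree at a common node.

(b) Let $\{u,v\}$ and $\{v,w\}$ be modules. By (a), only $v$ could split $\{u,w\}$. By symmetry, $a_{uv}=a_{uw}=a_{wv}$, so it does not. ∎

By (a), the maximal modules contained in a set $X$ partition $X$. We call this the *module partition* of $X$ and denote its number of cells by $\rho(X)$. By (b), the nodes of a simple graph fall into classes of mutual siblings. These classes, including singletons, form the *sibling partition*.

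### B. Cographs and Inflated Paths

For disjoint simple graphs, $G_1+G_2$ is their union. The join $G_1*G_2$ has, in addition, all edges between $G_1$ and $G_2$. The graphs built from single nodes by these operations are the *cographs*. They are exactly the simple graphs with no induced four-node path $P_4$ [21].

An *inflated path* consists of four nonempty classes $X_1,\dots,X_4$, where $X_1,X_4$ are independent sets and $X_2,X_3$ are cliques. Nodes in different classes are adjacent exactly when the classes are consecutive.

We also need six graphs on five nodes: the path $P_5$, the cycle $C_5$, the *house* $\bar P_5$, the *bull* (a triangle with a pendant edge at each of two nodes), the *banner* (a four-cycle with one pendant edge), and its complement, the *co-banner*.

### C. Problem Formulation

Let $m=(m_1,\dots,m_n)$ be positive node weights, and define

$$
(L(m)x)_i=\sum_{j}a_{ij}m_j(x_i-x_j).
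$$

For $n\ge2$ and a nonempty set $V_C$ of *control nodes*, we consider

$$
\dot x=-L(m)x+Bu,\qquad B=[e_s]_{s\in V_C}. \tag{1}
$$

The nodes of $V_F=V\setminus V_C$ are *followers*. The controllable subspace $\mathcal C(m)$ is the smallest $L(m)$-invariant subspace containing the columns of $B$. The network is controllable if $\mathcal C(m)=\mathbb R^n$. For a simple graph and $m=\mathbf 1$, this is the model of [7].

We call $V_C$ **admissible** if it contains every source and meets every module of size at least two.

**Proposition 2 (PBH test [22]).** *Network (1) is uncontrollable if and only if some left eigenvector of $L(m)$ vanishes on $V_C$.*

**Proposition 3 ([2]).** *If $G$ is simple, $m=\mathbf 1$, and a nontrivial automorphism of $G$ fixes every control node, then (1) is uncontrollable.*

## III. Krylov Spaces and Minimal Modules

This section develops two tools. The first turns the splitting of node sets into a lower bound on a Krylov dimension. The second describes how minimal modules can overlap.

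### A. Choosing the Node Weights

A large weight on a splitting node separates the spectra of the parts that it creates. The next lemma makes this precise, using the standard perturbation theory of spectral projectors [23].

**Lemma 4.** *Let $D=\operatorname{diag}(c_1I,\dots,c_rI)$, where $c_1,\dots,c_r$ are distinct real numbers. Let a real matrix $N$ and a real vector $b$ be partitioned in the same way, with diagonal blocks $N_{kk}$ and subvectors $b_k$. For all sufficiently large $t$,*

$$
\kappa(N+tD,b)\ge\sum_{k=1}^r\kappa(N_{kk},b_k).
$$

*Proof:* Put $\varepsilon=1/t$ and $H=D+\varepsilon N$, so that $\mathcal K(N+tD,b)=\mathcal K(H,b)$. Let $\gamma_k$ be a small circle around $c_k$ with all other $c_l$ outside it. For small $\varepsilon$, define

$$
\Pi_k(\varepsilon)=\frac1{2\pi\mathrm i}\oint_{\gamma_k}(zI-H)^{-1}dz,
$$

$$
Q_k(\varepsilon)=\frac{H-c_kI}{\varepsilon}\,\Pi_k(\varepsilon)
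=\frac1{2\pi\mathrm i\,\varepsilon}\oint_{\gamma_k}(z-c_k)(zI-H)^{-1}dz .
$$

Both matrices are polynomials in $H$. Let $\Pi_k$ be the coordinate projector onto the $k$th block. Uniformly on $\gamma_k$,

$$
(zI-H)^{-1}=R+\varepsilon RNR+O(\varepsilon^2),\qquad R=\sum_l\frac{\Pi_l}{z-c_l}.
$$

The function $(z-c_k)R$ has no pole at $c_k$, and $(z-c_k)RNR$ has residue $\Pi_kN\Pi_k$ there. Hence $\Pi_k(\varepsilon)\to\Pi_k$ and $Q_k(\varepsilon)\to\Pi_kN\Pi_k$ as $\varepsilon\to0$.

Consider the vectors $Q_k(\varepsilon)^h\Pi_k(\varepsilon)b$ for $1\le k\le r$ and $0\le h<\kappa(N_{kk},b_k)$. They lie in the complex span of $\mathcal K(H,b)$. Each tends to the vector with $N_{kk}^hb_k$ in block $k$ and zeros elsewhere. These limits are linearly independent, so the vectors are independent for small $\varepsilon$. ∎

Now assume $V_F\ne\emptyset$, write $\rho=\rho(V_F)$, and fix any set $\Omega$ of $\binom n2+1$ positive numbers.

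**Procedure I:**

1. Start with the partition $\pi_0=\{V_F\}$. While some cell of $\pi_{k-1}$ is split by a node $j_k\in V$, form $\pi_k$ by replacing that cell with the level sets of $i\mapsto a_{ij_k}$ on it. Let $\pi_T$ be the last partition.
2. Define $f_k(m)=\sum_{X\in\pi_k}\kappa(L(m)_X,\mathbf 1)$, and start with any $m\in\Omega^n$. For $k=T,\dots,1$, reset the single weight $m_{j_k}$ to a value in $\Omega$ for which $f_{k-1}(m)\ge\rho$.

**Lemma 5.** *Procedure I can always be completed. It returns $m\in\Omega^n$ with $\kappa(L(m)_{V_F},\mathbf 1)\ge\rho$.*

*Proof:* Each refinement increases the number of cells, so $T<n$. A module contained in a cell is never divided, because the splitting node lies outside that cell. Every cell of $\pi_T$ is a module. Thus $\pi_T$ is the module partition of $V_F$, and $f_T(m)\ge\rho$ for every $m$.

Suppose that $f_k(m)\ge\rho$. Let $j=j_k$, let $Y$ be the cell divided at step $k$, and let $Y_1,\dots,Y_r$ be its parts. Since $j\notin Y$,

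$$
L(m+te_j)_Y=L(m)_Y+t\operatorname{diag}(a_{ij})_{i\in Y}.
$$

The diagonal blocks of $L(m)_Y$ are the matrices $L(m)_{Y_l}$. Put $r_Y=\sum_l\kappa(L(m)_{Y_l},\mathbf 1)$. For every other cell $X$ of $\pi_{k-1}$, put $r_X=\kappa(L(m)_X,\mathbf 1)$. These numbers sum to $f_k(m)$.

For a cell $X\in\pi_{k-1}$, write $N(t)=L(m+te_j)_X$. The matrix

$$
[\mathbf 1,\ N(t)\mathbf 1,\ \dots,\ N(t)^{r_X-1}\mathbf 1]
$$

has full column rank for some $t$. For $X=Y$ this follows from Lemma 4, and otherwise we take $t=0$. One of its maximal minors is therefore a nonzero polynomial in $t$ of degree at most $\binom{r_X}2\le\binom{|X|}2$.

The product of these minors over all cells has degree at most $\binom n2$. It is thus nonzero at some $t$ with $m_j+t\in\Omega$. For this $t$, we have $f_{k-1}(m+te_j)\ge f_k(m)\ge\rho$. The last step gives $f_0\ge\rho$, as required. ∎

### B. Structure of the Minimal Modules

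In a directed graph, the sibling relation need not be transitive. Let $\Gamma$ be the simple graph on $V$ whose edges are the sibling pairs. A *sibling block* is the node set of a bridge or of a maximal 2-connected subgraph of $\Gamma$. Let $\mathcal B$ be the family of all sibling blocks and prime modules.

**Lemma 6.** *(a) Any two nodes of a sibling block are siblings. (b) The bipartite incidence graph between $V$ and $\mathcal B$ is a forest. (c) If $G$ is simple, the members of $\mathcal B$ are pairwise disjoint.*

*Proof:* (a) This is clear for a bridge. In a 2-connected subgraph, two nodes are joined by two internally disjoint paths. By Lemma 1, the node set of each path is a module, and so is the intersection of these two sets.

(b) By Lemma 1, distinct minimal modules share at most one node. The blocks of any graph form a forest with its nodes, so a cycle in the incidence graph must pass through a prime module $M$. Replace each sibling block on this cycle by the pair formed by its two neighbors on the cycle. By (a), the rest of the cycle gives minimal modules $M_1,\dots,M_r$, all different from $M$. Consecutive ones intersect, and their union contains at least two nodes of $M$.

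Take the least $k$ such that $M_1\cup\dots\cup M_k$ contains at least two nodes of $M$. It contains exactly two, since $|M_k\cap M|\le1$. By Lemma 1, these two nodes form a module. This contradicts the primeness of $M$.

(c) By Lemma 1(b), the sibling blocks are the nonsingleton cells of the sibling partition. Suppose that a prime module $M$ meets another minimal module $M'$ in a node $v$, and choose $w\in M'\setminus M$. For each $i\in M\setminus\{v\}$, symmetry gives $a_{iv}=a_{iw}=a_{vw}$. Hence $M\setminus\{v\}$ is a module of size at least two, a contradiction. ∎

## IV. Controllability of Node-Weighted Networks

Let $Z$ be the set of followers that cannot be reached from $V_C$ by a directed path. Define

$$
\mathcal F=\{x\in\mathbb R^n:\ x\text{ is constant on each module contained in }V_F,\ \text{and }x|_Z=0\}.
$$

No edge enters $Z$ from outside. So if $Z$ is nonempty, it is a module and lies in one cell of the module partition of $V_F$. Consequently,

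$$
\dim\mathcal F=\begin{cases}|V_C|+\rho(V_F),&Z=\emptyset,\\ |V_C|+\rho(V_F)-1,&Z\neq\emptyset.\end{cases} \tag{2}
$$

We can now state the main result.

**Theorem 7.** *Consider (1) on any directed graph with fixed nonnegative edge weights.*

1. *We have $\mathcal C(m)\subseteq\mathcal F$ for all positive $m$, and $\mathcal C(m)=\mathcal F$ for almost all positive $m$.*
2. *If $V_C$ is admissible, the network is controllable for almost all positive $m$. Otherwise, it is controllable for none.*
3. *If the $a_{ij}$ are rational, a deterministic polynomial-time algorithm finds integer weights $1\le m_j\le\binom n2+1$ with $\mathcal C(m)=\mathcal F$.*

*Proof:* The case $V_F=\emptyset$ is trivial, so assume $V_F\ne\emptyset$. If $x$ has the constant value $\xi$ on a module $M$, then for $i\in M$,

$$
(L(m)x)_i=\sum_{j\notin M}a_{ij}m_j(\xi-x_j),
$$

which does not depend on $i$. If $x$ vanishes on $Z$, so does $L(m)x$. Thus $\mathcal F$ is invariant. It contains the columns of $B$, and hence $\mathcal C(m)\subseteq\mathcal F$.

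Next, take $m$ from Procedure I. Write $N=L(m)_{V_F}$ and $\mathcal K=\mathcal K(N,\mathbf 1)$, so that $\dim\mathcal K\ge\rho(V_F)$. Since $\mathcal C(m)$ contains all vectors supported on $V_C$, we have

$$
\mathcal C(m)=\mathbb R^{V_C}\oplus\mathcal C_F
$$

for an $N$-invariant subspace $\mathcal C_F\subseteq\mathbb R^{V_F}$. The rows of $L(m)$ sum to zero, so the follower part of $L(m)\sum_{s\in V_C}e_s$ is $-N\mathbf 1$. Therefore $N\mathcal K\subseteq\mathcal C_F$.

As $\mathcal K=\operatorname{span}\{\mathbf 1\}+N\mathcal K$, we get $\dim\mathcal C_F\ge\rho(V_F)-1$. By (2), this gives $\mathcal C(m)=\mathcal F$ when $Z\ne\emptyset$.

When $Z=\emptyset$, the matrix $N$ is nonsingular. Indeed, suppose $Ny=0$ with $y\neq0$. Extend $y$ by zero on $V_C$, and choose its sign so that its maximum is positive. If a follower attains the maximum, so does every node with an edge to that follower. Tracing a path back to $V_C$ gives a contradiction. Hence $\dim\mathcal C_F\ge\rho(V_F)$, and again $\mathcal C(m)=\mathcal F$.

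Some minor of order $\dim\mathcal F$ of $[B,L(m)B,\dots,L(m)^{n-1}B]$ is thus a nonzero polynomial in $m$. This proves part 1.

For part 2, note that $\mathcal F=\mathbb R^n$ exactly when $Z=\emptyset$ and $V_F$ contains no module of size at least two. These conditions imply admissibility. Conversely, if $V_C$ is admissible, a nonempty $Z$ would be a singleton. Its node would be a source outside $V_C$, which is excluded.

For part 3, take $\Omega=\{1,\dots,\binom n2+1\}$. Procedure I tries at most $n|\Omega|$ weight vectors. Each trial needs at most $n$ rank computations on rational matrices of polynomial bit size. ∎

**Remark 8.** The inclusion $\mathcal C(m)\subseteq\mathcal F$ is an instance of the almost equitable partition bound [3], [4]. The new statement is the equality. Since $\mathcal F$ is invariant for every $m$, time-varying node weights cannot reach more states from the origin than generic constant ones. Also, if the nonzero $a_{ij}$ are pairwise distinct, no edge enters a module of size at least two. Admissibility then reduces to reachability, which recovers the criterion for independently weighted directed edges.

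*Example:* In the path $1,2,3,4,5$, the only module of size at least two is $V$. Thus $V_C=\{3\}$ is admissible, although unit weights fail by Proposition 3. In Procedure I, node 3 divides the followers into $\{2,4\}$ and $\{1,5\}$, and nodes 1 and 2 split these two cells. For $m=(2,1,1,1,1)$, the blocks of $L(m)$ on $\{1,2\}$ and $\{4,5\}$ have characteristic polynomials $\lambda^2-4\lambda+1$ and $\lambda^2-3\lambda+1$. They have no common root, and the network is controllable.

We next turn to the selection of control nodes.

**Theorem 9.** *For any directed graph with nonnegative rational edge weights and node costs, an admissible set of minimum cost can be found in polynomial time. If $G$ is simple and connected, with $p$ cells in its sibling partition and $q$ prime modules, the minimum size of an admissible set is $n-p+q$.*

*Proof:* The smallest module containing two given nodes is found by adding splitting nodes until none remains. Every minimal module arises in this way, so $\mathcal B$ can be computed in polynomial time.

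Let $y$ be the indicator vector of $V_C$. By Lemma 6(a), admissibility means that $y_i=1$ at each source and

$$
\sum_{i\in X}y_i\ge\begin{cases}|X|-1,&X\text{ a sibling block},\\ 1,&X\text{ a prime module}.\end{cases} \tag{3}
$$

A forest has at most one perfect matching. By Lemma 6(b), the determinant of each square submatrix of the coefficient matrix of (3) therefore has at most one nonzero term. So this matrix is totally unimodular. The linear relaxation with $0\le y_i\le1$ has integral vertices, and an optimal vertex can be found in polynomial time [24].

A connected simple graph with $n\ge2$ has no source, and the sets in (3) are disjoint by Lemma 6(c). The right-hand sides of (3) sum to $n-p+q$. ∎

*Example:* Let $a_{ij}=1$ for $j<i$ and $a_{ij}=0$ otherwise. The modules are the intervals, and the sibling blocks are the overlapping pairs $\{i,i+1\}$. Node 1 is a source, so the minimum size is $\lceil n/2\rceil$.

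### A. Subclasses on Which the Weights Do Not Matter

From now on, all graphs are simple. Then $\operatorname{diag}(m)L(m)$ is the symmetric Laplacian with edge weights $m_im_j$. So $L(m)$ has real eigenvalues, and its kernel consists of the vectors that are constant on components. Its left eigenvectors are the vectors $\operatorname{diag}(m)x$, where $x$ is a right eigenvector. We may therefore use right eigenvectors in Proposition 2.

Call $x$ *balanced* if $\sum_im_ix_i=0$. Eigenvectors with nonzero eigenvalue are balanced. For balanced $x$,

$$
L_G(m)x+L_{\bar G}(m)x=\Big(\sum_im_i\Big)x. \tag{4}
$$

Call $G$ *robust* if, for all positive $m$ and every set $S$ meeting all modules of size at least two, no balanced eigenvector vanishes on $S$. A single node is robust. A connected graph with $n\ge2$ is robust exactly when every admissible set controls it for all positive weights.

**Lemma 10.** *Complements, unions, and joins of robust graphs are robust. Every inflated path is robust.*

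*Proof:* A graph and its complement have the same modules and, by (4), the same balanced eigenvectors. This settles complements and reduces joins to unions.

Let $G_1,G_2$ be robust, and let $x$ be a balanced eigenvector of $G_1+G_2$ that vanishes on a set $S$ as above. If its eigenvalue is nonzero, its restriction to each $G_k$ is either zero or a balanced eigenvector. Modules of $G_k$ are modules of the union, so both restrictions are zero. If the eigenvalue is zero, $x$ is constant on components. Any two components together form a module, so $x$ is nonzero on at most one component. Balance then gives $x=0$. Both cases are contradictions.

Now consider an inflated path, and let $L(m)x=\lambda x$ with $x$ balanced and zero on $S$. Put

$$
w_k=\sum_{i\in X_k}m_i,\qquad y_k=\frac1{w_k}\sum_{i\in X_k}m_ix_i .
$$

Edges inside a class cancel in these averages. Hence $L_{P_4}(w)y=\lambda y$, and $y$ is balanced for $w$. The equations for $x$ at the nodes of $X_1$ and $X_2$ are

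$$
(w_2-\lambda)x_i=w_2y_2\quad(i\in X_1),
$$

$$
(w_1+w_2+w_3-\lambda)x_i=-w_4y_4\quad(i\in X_2).
$$

If $x$ is not constant on $X_1$, then $y_2=0$. If it is not constant on $X_2$, then $y_4=0$. The other two classes are symmetric. If $x$ is constant on every class, then $y_k=0$ for a class meeting $S$. In all cases, some $y_k$ is zero.

If $k$ is an end of $P_4$, the equations for $y$, read along the path, give $y=0$. Otherwise, $k$ is an end of the complementary path $3,1,4,2$, and (4) allows the same argument. Finally, each class consists of mutual siblings, so it has at most one node outside $S$. Thus $y=0$ forces $x=0$. ∎

The next theorem shows that no other building block is possible if robustness is to pass to induced subgraphs. Its combinatorial step inspects the one-node extensions of $P_4$, a familiar method for related graph classes [25], [26].

**Theorem 11.** *For a simple graph $G$, the following are equivalent.*

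1. *On every connected induced subgraph with at least two nodes, every admissible set of that subgraph gives controllability for all positive node weights.*
2. *$G$ has no induced $P_5$, $C_5$, house, bull, banner, or co-banner.*
3. *$G$ can be built from single nodes and inflated paths by joins and unions.*

*Proof:* $1\Rightarrow2$. The six graphs are connected, so it suffices to show that none is robust. In $P_5$, $C_5$, the house, and the bull, the only module of size at least two is the whole node set. Each has a reflection fixing a node. That node alone is admissible, and it fails for unit weights by Proposition 3.

Label the co-banner so that $1,2,3$ form the triangle and its other edges are $\{3,4\}$ and $\{4,5\}$. Its only minimal module is $\{1,2\}$, so $\{1\}$ is admissible. For

$$
m=(1,1,1,1,2),\qquad x=(0,-2,2,2,-1)^T,
$$

we have $L(m)x=3x$ and $x_1=0$. Hence the co-banner is not robust. By Lemma 10, neither is the banner.

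$2\Rightarrow3$. We use induction on the number of nodes. If $G$ has no induced $P_4$, it is a cograph. Otherwise, fix an induced path $v_1v_2v_3v_4$. The *type* of a node off this path is the set of indices $k$ for which it is adjacent to $v_k$. Ten of the sixteen types are excluded:

| Type | Subgraph created |
|---|---|
| $\{1\},\{4\}$ | $P_5$ |
| $\{1,4\}$ | $C_5$ |
| $\{1,2,4\},\{1,3,4\}$ | house |
| $\{2,3\}$ | bull |
| $\{1,3\},\{2,4\}$ | banner |
| $\{1,2\},\{3,4\}$ | co-banner |

For $k=1,2,3,4$, let $X_k$ consist of $v_k$ and the nodes of type $\{2\}$, $\{1,2,3\}$, $\{2,3,4\}$, $\{3\}$, respectively. Every node outside $X=X_1\cup\dots\cup X_4$ has type $\emptyset$ or $\{1,2,3,4\}$.

We claim that each $v\in X_k\setminus\{v_k\}$ is a sibling of $v_k$. By symmetry, assume $k\le2$. Replacing $v_k$ by $v$ gives a second induced path. A node $u$ that splits $\{v,v_k\}$ lies on neither path. Its types for the two paths are both allowed and differ only in $k$.

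- If $k=1$, these types must be $\{2,3,4\}$ and $\{1,2,3,4\}$. Then $\{u,v,v_1,v_2,v_4\}$ induces a bull.
- If $k=2$, they must be $\emptyset$ and $\{2\}$. Then $\{u,v,v_2,v_3,v_4\}$ induces a bull.

This proves the claim. It follows that each $X_k$ is a module, that $X_1,X_4$ are independent, and that $X_2,X_3$ are cliques. Thus $X$ is a module that induces an inflated path.

Delete all nodes of $X$ except one node $v$, and apply the induction hypothesis to the remaining graph. If $v$ enters its construction as a single node, substituting $X$ for $v$ builds $G$. Otherwise, $v$ lies in an inflated path, and hence on an induced $P_4$ whose other nodes are outside $X$. If $v$ is an end of this path, replacing it by two adjacent nodes of $X$ gives a co-banner. If it is a middle node, replacing it by two nonadjacent nodes of $X$ gives a banner. Both are excluded.

$3\Rightarrow1$. An induced subgraph of an inflated path is an inflated path if it meets all four classes, and a cograph otherwise. So condition 3 passes to induced subgraphs, and Lemma 10 applies to each of them. ∎

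**Corollary 12.** *Let $G$ be connected, with $n\ge2$, and satisfy the conditions of Theorem 11. For any positive weights, including unit weights, the network is controllable exactly from the admissible sets. The minimum number of control nodes is $n-p+q$, where $q$ is the number of modules that induce $P_4$.*

*Proof:* A prime module induces a graph with at least three nodes and no proper module of size at least two. Such a graph is neither a union nor a join. By condition 3, it is an inflated path with singleton classes. Conversely, a module that induces $P_4$ is prime. Now apply Theorems 7, 9, and 11. ∎

For a cograph, $q=0$, and unit weights give the theorem of [7].

**Remark 13.** Condition 1 cannot be replaced by robustness of $G$ alone. Replace each node of $P_4$ by two adjacent siblings. The resulting graph contains a co-banner but is robust. To see this, use the notation of Lemma 10. If $x\ne0$, then $y\ne0$, so every $y_k$ is nonzero. Each class meets $S$, so $x$ is nonconstant on every class. The equations on $X_1$ and $X_2$ then give $\lambda=w_1+w_2=w_1+w_2+w_3$, which is impossible.

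### B. Complexity of Controllability for All Weights

Admissibility is easy to check. The next result shows that, unless $\mathrm P=\mathrm{NP}$, there is no efficient test on general graphs when "almost all weights" is replaced by "all weights."

**Theorem 14.** *Given a connected bipartite simple graph with sides $V_C$ and $V_F$, where $V_C$ is admissible, it is coNP-complete to decide whether (1) is controllable for all positive $m$.*

*Proof:* Write $d_i(m)=\sum_{j\in N(i)}m_j$. Apply Proposition 2 with $z_i=m_ix_i$. Since no two followers are adjacent, the network is uncontrollable exactly when some nonzero $z\in\mathbb R^{V_F}$ satisfies

$$
\sum_{i\in N(s)}z_i=0\quad(s\in V_C),\qquad d_i(m)\text{ is constant on }\{i:z_i\ne0\}. \tag{5}
$$

Failure for some $m$ is therefore certified by a set of followers with two properties. Their neighborhood indicator vectors are linearly dependent, and their values $d_i(m)$ are equal for some $m\ge\mathbf 1$. Both can be checked in polynomial time, the second by linear programming. So the problem is in coNP.

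For hardness, we use positive one-in-three satisfiability, which is NP-complete [27, problem LO4]. An instance is a family of three-element sets of variables, called clauses. It asks for an assignment with exactly one true variable in each clause. We may assume that every variable occurs in a clause.

For each sign $\sigma\in\{+,-\}$, create a follower $o^\sigma$ and, for each variable $k$, followers $f_k^\sigma$ and $t_k^\sigma$. The control nodes are as follows.

- For each variable $k$ and sign $\sigma$, the node $s_k^\sigma$ is adjacent to $o^\sigma,f_k^\sigma,t_k^\sigma$.
- For each clause $c$ and sign $\sigma$, the node $c^\sigma$ is adjacent to $o^\sigma$ and to $t_k^\sigma$ for all $k\in c$.
- The node $r_0$ is adjacent to $o^+,o^-$. For each variable $k$, the node $r_k$ is adjacent to $f_k^+,f_k^-,t_k^+,t_k^-$.

The graph is connected and bipartite. Its followers have pairwise distinct neighborhoods, so $V_C$ is admissible.

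Suppose that (5) holds for some positive $m$. Choose a sign on whose followers $z$ is not identically zero, and omit it from the notation. Then

$$
z(f_k)+z(t_k)=-z(o)\quad\text{for all }k,\qquad \sum_{k\in c}z(t_k)=-z(o)\quad\text{for all }c.
$$

Since $N(f_k)\subsetneq N(t_k)$, we have $d_{f_k}(m)<d_{t_k}(m)$. So at most one of $z(f_k),z(t_k)$ is nonzero. If $z(o)=0$, all these entries vanish, contrary to the choice of sign. Hence $z(o)\ne0$ and $z(t_k)\in\{0,-z(o)\}$. Declaring $k$ true when $z(t_k)\ne0$ solves the instance.

Conversely, take a solution. Set $z(o^\pm)=\mp1$. Set $z(t_k^\pm)=\pm1$ for true variables and $z(f_k^\pm)=\pm1$ for false variables, and let all other entries be zero. The sums in (5) vanish.

Give weight 1 to all nodes except $r_0$ and the $r_k$. Each node in the support of $z$ is adjacent to exactly one of these exceptional nodes. Each exceptional node has exactly two neighbors in the support, and these two have the same degree. We can therefore choose positive weights for the exceptional nodes so that $d_i(m)=n$ throughout the support. Then (5) holds.

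Thus some positive weights destroy controllability if and only if the instance has a solution. ∎

## V. Conclusions

We showed that the sibling rule for cographs is a special case of a rule for arbitrary directed graphs with nonnegative edge weights. For almost all positive node weights, a network is controllable exactly when its control nodes include the sources and meet every module of size at least two. For rational data, cheapest control sets and suitable weights can be computed in polynomial time. Among simple graphs, the rule holds for all weights on all connected induced subgraphs exactly when the graph is built from single nodes and inflated paths by joins and unions. In general, deciding controllability for all weights is coNP-hard. Two questions remain open: the directed analogue of Theorem 11, and a description of the robust graphs that does not refer to their induced subgraphs.
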